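\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PoS}{\texttt{\upshape PoS}}
\newcommand{\PoA}{\texttt{\upshape PoA}}

\title{The Power of Signaling and the Price of Anarchy:\\ A Short Proof via Paid Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An informed sender can improve the welfare of selfish players by choosing what to tell them. Nachbar and Xu compared four increasingly powerful ways of doing so: full information, public signaling, private signaling, and ex-ante private signaling. For games with non-negative costs or payoffs and a sender who optimizes their sum, they proved that the ratio between the optimal values of any two of these classes is bounded by the worst price of anarchy of a realized game, and that all these bounds are tight. Their tightness proof analyzes six separate games.

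We give a short, self-contained proof of the same characterization. It replaces the six games with one construction that has two players and two states. One player must guess a coin and may pay for advice. Under the weaker class he can imitate the advice for free, so he never pays; under the stronger class he can be induced always to pay. The source of the advice determines which classes are separated, and subtracting the costs from constants gives the payoff version.
\end{abstract}

\section{Introduction}
Selfish players can settle on outcomes that are bad for the group. When their utilities depend on an unknown state, a \emph{sender} who observes the state can steer them by releasing information selectively. This is the subject of information design, or \emph{signaling} \cite{KG,BM}. How much the sender achieves depends on what she is allowed to do. She may have to reveal everything (\texttt{FI}), or she may choose a public signal (\texttt{Pub}), send private recommendations (\texttt{Pri}), or send recommendations that players agree in advance to follow (\texttt{exP}).

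Nachbar and Xu \cite{NX} call the ratio between the optimal values of two such classes the \emph{power of signaling} (\PoS). They consider games with non-negative costs or payoffs and a sender who optimizes the total. Their main result says that each \PoS{} ratio is bounded by the worst price of anarchy (\PoA) among the realized games, and that for each pair of classes the bound is attained at every positive finite value that the \PoA{} can take. Earlier, Bhaskar, Cheng, Ko and Swamy \cite[Theorem 5.4]{BCKS} had proved the bound for public signaling over full information in routing games. Celli, Coniglio and Gatti \cite{CCG} had shown that ex-ante schemes can outperform private ones by an unbounded factor for a general sender objective. For games of complete information, related ratios were studied by Ashlagi, Monderer and Tennenholtz \cite{AMT}.

The bounds take only a few lines, and the work in \cite{NX} lies in tightness. That proof, which is the only one of the full characterization that we know, uses three non-atomic routing networks for costs and three bimatrix games for payoffs. Each has its own analysis. Together they involve optimal flows, mixed equilibria, a case analysis over posterior beliefs, and continuity arguments to reach every ratio.

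\vspace{3mm}
\noindent{\bf The Advice Game.} We prove all the tightness claims with one construction. A \emph{buyer} wants to guess a fair coin and may pay a fee to use some advice in place of his own guess. His purchase spares a second player a cost, so the sender wants him to buy. However, nobody pays for advice that he can imitate for free. Under full information the buyer can imitate \emph{the coin itself}. Under any public scheme he can imitate \emph{the other player's guess}. Under any private scheme he can imitate \emph{his own guess}. These three kinds of advice give the three separations, because in each case the next class of schemes can make the advice perfect while leaving the buyer only a blind guess as an alternative.

The analysis is a single lemma (Lemma~\ref{lem:advice}). It computes no posterior or mixed equilibrium, and the desired ratio enters as an explicit parameter. The payoff case needs no new analysis. We recover both main theorems of \cite{NX} as stated there. Their examples also show that the cost bounds are tight within the special class of non-atomic routing games; that observation is not part of the theorem statements, and we do not reprove it.

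\vspace{3mm}
\noindent{\bf Ideas from Earlier Work.} The proof of the bounds is the argument of \cite{BCKS,NX}, included for completeness. Our three optimal schemes (reveal nothing, inform one player, recommend the optimum) also appear in \cite{NX}, as does the use of a small sacrifice by one player that greatly helps another. When the advice is the buyer's own guess, buying is just a penalized duplicate of not buying. Viossat and Zapechelnyuk \cite[Section 3.4]{VZ} used such duplicates to show that a coarse correlated equilibrium \cite{MV} can be supported on strictly dominated actions. Our contribution is the imitation argument that treats all three separations alike, in a game that serves for both costs and payoffs.

\section{Preliminaries}
We work in the model of \cite{NX}.

\subsection{Cost-Minimization/Payoff-Maximization Games}
In a Bayesian game $\{G^\theta\}_{\theta\sim\lambda}$, a state $\theta$ is drawn from a commonly known prior $\lambda$, and each player $p$ chooses an action $s_p$. In a \emph{cost-minimization game}, player $p$ has cost $c_p^\theta(s)\ge 0$ at the action profile $s$, and the total cost is $C^\theta(s)=\sum_p c_p^\theta(s)$. In a \emph{payoff-maximization game}, the payoffs are $u_p^\theta(s)\ge0$ and their total is $U^\theta(s)$. Writing $X^\theta$ for the set of mixed Nash equilibria of $G^\theta$, the price of anarchy is
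\[
\PoA(G^\theta)=\frac{\max_{\mathbf{x}\in X^\theta}C^\theta(\mathbf{x})}{\min_s C^\theta(s)}\in[1,\infty)
\qquad\text{or}\qquad
\PoA(G^\theta)=\frac{\min_{\mathbf{x}\in X^\theta}U^\theta(\mathbf{x})}{\max_s U^\theta(s)}\in[0,1],
\]
respectively. We use the notation of finite games. The proofs of the bounds apply unchanged to infinite state or action spaces whenever the equilibria and expectations involved exist, with suprema and infima in place of maxima and minima.

\subsection{Signaling Schemes and Equilibrium Concepts}
The sender commits to a scheme $\varphi$ before seeing $\theta$. The scheme induces an \emph{outcome}, that is, a joint distribution of $(\theta,s)$. Its value is $C(\varphi)=\Ex[C^\theta(s)]$ or $U(\varphi)=\Ex[U^\theta(s)]$. We state the definitions for costs; for payoffs the inequalities are reversed.

\vspace{3mm}
\noindent{\bf Public Signaling.} All players see one signal $\sigma$, drawn from a distribution that depends on $\theta$. They then play a Nash equilibrium of the game with costs $\Ex[c_p^\theta(\cdot)\mid\sigma]$, and if there are several, the worst for the sender is selected. In particular, given $\sigma$, the state and the players' actions are mutually independent. \emph{Full information} is the public scheme $\sigma=\theta$.

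\vspace{3mm}
\noindent{\bf Private Signaling.} The sender draws a profile $s$ from a distribution that depends on $\theta$ and tells each player $p$ only the recommendation $s_p$. The outcome must be a Bayes correlated equilibrium \cite{BM}: for every player $p$, every recommendation $s_p$ of positive probability, and every action $s_p'$,
\begin{equation}\label{eq:pri}
\Ex\big[c_p^\theta(s)\mid s_p\big]\le \Ex\big[c_p^\theta(s_p',s_{-p})\mid s_p\big].
\end{equation}

\noindent{\bf Ex-Ante Private Signaling.} The sender again recommends actions, but a player who deviates must do so without seeing his recommendation. The requirement is that for every player $p$ and every fixed action $s_p'$,\footnote{The displayed constraints in \cite{NX} are printed with $\ge$. We use the direction that expresses a best response for costs, as the text there specifies.}
\begin{equation}\label{eq:exp}
\Ex\big[c_p^\theta(s)\big]\le \Ex\big[c_p^\theta(s_p',s_{-p})\big].
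\end{equation}

\section{The Power of Signaling (\PoS)}
Let $\Phi^1,\Phi^2,\Phi^3,\Phi^4$ be the classes \texttt{FI}, \texttt{Pub}, \texttt{Pri}, \texttt{exP}, in this order. Their optimal values are $C_k=\inf_{\varphi\in\Phi^k}C(\varphi)$ for costs and $U_k=\sup_{\varphi\in\Phi^k}U(\varphi)$ for payoffs.

\begin{definition}[\cite{NX}]
For $1\le i<j\le4$, the power of signaling $\PoS(\Phi^j:\Phi^i)$ is $C_i/C_j$ in a cost-minimization game and $U_i/U_j$ in a payoff-maximization game, with the convention $0/0=1$.
\end{definition}

Let $C^*=\Ex[\min_sC^\theta(s)]$ and $U^*=\Ex[\max_sU^\theta(s)]$ be the values of a sender who can dictate actions.

\begin{fact}\label{fact:chain}
For costs, $C_1\ge C_2\ge C_3\ge C_4\ge C^*$. For payoffs, $U_1\le U_2\le U_3\le U_4\le U^*$.
\end{fact}
\begin{proof}
Full information is a public scheme. The outcome of a public scheme satisfies the inequality in \eqref{eq:pri} conditionally on $(\sigma,s_p)$, and averaging over $\sigma$ gives \eqref{eq:pri}. Averaging \eqref{eq:pri} over $s_p$ gives \eqref{eq:exp}. Finally, no outcome does better than the optimal profile in each state.
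\end{proof}

\section{\PoS{} in Cost-Minimization Games}

\begin{thm}[{\cite[Theorem 1]{NX}}]\label{thm:cost}
Every Bayesian cost-minimization game satisfies
\[
\PoS(\Phi^j:\Phi^i)\le \PoA_{\max}:=\max_\theta\PoA(G^\theta)\qquad\text{for all }1\le i<j\le4 .
\]
Conversely, for every $r\ge1$ and $1\le i<j\le4$, some Bayesian cost-minimization game has $\PoA(G^\theta)=r$ in every state and $\PoS(\Phi^j:\Phi^i)=r$.
\end{thm}

\subsection{Proof of the Upper Bounds}
Under full information, the worst equilibrium in state $\theta$ costs $\PoA(G^\theta)\cdot\min_sC^\theta(s)$. Averaging over $\theta$ and using Fact~\ref{fact:chain} on both sides gives
\[
C_i\le C_1\le\PoA_{\max}\cdot C^*\le\PoA_{\max}\cdot C_j .
\]

\subsection{Tightness of All the Upper Bounds}

{\bf The Advice Game.} Fix $k\in\{1,2,3\}$ and $t\ge1$. In the game $\Gamma_k(t)$, the state $\theta$ is a uniformly random bit. Player 1, the buyer, chooses a pair $(a,h)\in\{0,1\}^2$, where $a$ is his guess of $\theta$ and $h=1$ means that he buys advice. Simultaneously, Player 2 chooses a guess $b\in\{0,1\}$. The \emph{advice} $z$ and the buyer's \emph{final answer} $y$ are
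\[
z=\begin{cases}\theta&\text{if }k=1,\\ b&\text{if }k=2,\\ a&\text{if }k=3,\end{cases}
\qquad\qquad
y=\begin{cases}a&\text{if }h=0,\\ z&\text{if }h=1.\end{cases}
\]
The costs are
\begin{equation}\label{eq:game}
c_1^\theta=h+3\cdot\one[y\ne\theta],\qquad\qquad c_2^\theta=t(1-h)+\one[z\ne\theta].
\end{equation}
Thus the buyer pays $1$ for advice and $3$ for a wrong answer. Player 2 pays $t$ if the advice goes unsold and $1$ if it is wrong.

\begin{lemma}\label{lem:advice}
The game $\Gamma_k(t)$ has the following properties.
\begin{enumerate}
\item[(a)] In each state, the minimum total cost is $1$ and every Nash equilibrium has total cost $t$.
\item[(b)] Every scheme in $\Phi^k$ has cost at least $t$.
\item[(c)] Some scheme in $\Phi^{k+1}$ has cost $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The total cost is at least $h+t(1-h)\ge1$, and it equals $1$ when $a=b=\theta$ and $h=1$. In state $\theta$, the action $(\theta,0)$ costs the buyer $0$ and every other action costs him at least $1$, so he plays $(\theta,0)$ in every equilibrium. The advice is then correct: automatically if $k\ne2$, and by Player 2's best response if $k=2$. Hence the total cost is $t$.

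\medskip
(b) It suffices to show that the buyer never buys, since then $c_2^\theta\ge t$. Suppose that he plays $(a,1)$ with positive probability. Whenever he would do so, let him play $(z',0)$ instead, where $z'$ is the following imitation of the advice:
\begin{center}
\begin{tabular}{c|c|c|l}
$k$ & class $\Phi^k$ & advice $z$ & imitation $z'$\\ \hline
1 & \texttt{FI} & $\theta$ & $\theta$, which he has been told\\
2 & \texttt{Pub} & $b$ & a fresh draw from Player 2's mixed strategy at the signal $\sigma$\\
3 & \texttt{Pri} & $a$ & $a$, which is part of his recommendation
\end{tabular}
\end{center}
Given what the buyer knows, $(\theta,z')$ has the same distribution as $(\theta,z)$. Indeed, $z'=z$ if $k\neq2$; and if $k=2$, then given $\sigma$, both $z$ and $z'$ are drawn from the same mixed strategy, independently of $\theta$ and of the buyer's original action. The deviation therefore keeps his error probability and saves the fee. This contradicts the equilibrium condition if $k\le2$, and \eqref{eq:pri} if $k=3$.

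\medskip
(c) Under the prior, whatever Player 2 does, a fixed action $(a,0)$ costs the buyer $3/2$ in expectation, and a fixed action $(a,1)$ costs him at least $1$.

If $k=1$, reveal nothing. Buying costs exactly $1$, so the buyer buys in every equilibrium. Since $y=z=\theta$, the total cost is $1$.

If $k=2$, recommend $(0,1)$ to the buyer, and if $k=3$, recommend $(\theta,1)$. In both cases recommend $b=\theta$ to Player 2. Then $h=1$ and $y=z=\theta$, so the buyer pays $1$ and Player 2 pays $0$. Player 2 cannot do better, and no fixed action is better for the buyer. This proves \eqref{eq:exp}, as required for $k=3$. For $k=2$ it also proves \eqref{eq:pri}, because the buyer's recommendation is constant.
\end{proof}

Part (a) gives $C_1=t$ and $C^*=1$, while (b) and (c) give $C_k\ge t$ and $C_{k+1}\le1$. By Fact~\ref{fact:chain},
\begin{equation}\label{eq:values}
C_1=\dots=C_k=t,\qquad\qquad C_{k+1}=\dots=C_4=1 .
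\end{equation}
Given $r\ge1$ and $i<j$, the game $\Gamma_i(r)$ therefore has $\PoS(\Phi^j:\Phi^i)=r$, and by (a) it has $\PoA(G^\theta)=r$ in both states. This proves Theorem~\ref{thm:cost}. \qed

\section{\PoS{} in Payoff-Maximization Games}

\begin{thm}[{\cite[Theorem 3]{NX}}]\label{thm:payoff}
Every Bayesian payoff-maximization game satisfies
\[
\PoS(\Phi^j:\Phi^i)\ge \PoA_{\min}:=\min_\theta\PoA(G^\theta)\qquad\text{for all }1\le i<j\le4 .
\]
Conversely, for every $r\in(0,1]$ and $1\le i<j\le4$, some Bayesian payoff-maximization game has $\PoA(G^\theta)=r$ in every state and $\PoS(\Phi^j:\Phi^i)=r$.
\end{thm}

\begin{proof}
Fact~\ref{fact:chain} and the definition of the \PoA{} give $U_i\ge U_1\ge\PoA_{\min}\cdot U^*\ge\PoA_{\min}\cdot U_j$, which is the bound. (If $U_j=0$, then $U_i=0$ and the ratio is $1$.)

For tightness, set $t=5/r-4\ge1$ and give the players of $\Gamma_i(t)$ the payoffs
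\[
u_1^\theta=4-c_1^\theta,\qquad\qquad u_2^\theta=t+1-c_2^\theta .
\]
These are non-negative by \eqref{eq:game}. The preferences of both players and of the sender are unchanged, so the equilibria and the feasible schemes are unchanged, and a total cost $C$ becomes a total payoff $t+5-C$. By Lemma~\ref{lem:advice}(a), in each state every equilibrium has total payoff $5$ and the optimum is $t+4$. By \eqref{eq:values}, $U_i=5$ and $U_j=t+4$. Both ratios equal $5/(t+4)=r$.
\end{proof}

\begin{remark}
Nachbar and Xu \cite[Appendix B]{NX} explain that subtracting costs from constants fails for their routing examples, in part because it does not reach small ratios. It succeeds here because the two constants together exceed the total equilibrium cost by only $5$, however large $t$ is.
\end{remark}

\section{Discussions and Future Work}
The advice game does not depend on equilibrium selection. Wherever Lemma~\ref{lem:advice} deals with Nash equilibria, it deals with all of them, so \eqref{eq:values} holds for any rule that selects an equilibrium after each public signal, including the rule most favorable to the sender. By contrast, the payoff example for \texttt{Pri} over \texttt{Pub} in \cite{NX} relies on unfavorable selection, since its realized games have socially optimal equilibria. Our examples also remain tight if only pure equilibria are allowed. These exist after every public signal, because Player 2's best guess does not depend on the buyer's action.

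Part of the simplicity comes from the freedom to write down arbitrary costs: for $k=2$, the buyer's cost depends directly on whether Player 2 guesses correctly. It would be interesting to know which structured classes, such as congestion games with affine latencies, can express this kind of imitation while attaining their worst-case price of anarchy.

\end{document}
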